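# Forward-backward algorithms with full inertia for non-convex problems: the exact range of the second inertial term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward algorithm with two inertial terms for the sum of a convex non-smooth function and a non-convex function of class $C^4$. The known step size conditions degenerate when the main inertial parameter $\alpha_n$ tends to $1$, which is the regime of acceleration. We show that the outcome is decided by the second parameter $\beta$, which sets the point where the gradient is evaluated. A step size that remains safe as $\alpha_n\to1$ exists if and only if $0<\beta<\frac12$. Both FISTA and iPiano lie outside this interval. Inside it, a constant step gives critical cluster points and the complexity $O(\epsilon^{-2})$, without restarts or line search. For $\beta\in[\frac1{10},\frac12)$ this holds for every sequence $(\alpha_n)\subseteq[0,1]$. We also prove convergence of the iterates in terms of the Kurdyka-Łojasiewicz exponent, the rate $O(1/n^2)$ on convex problems, and an accelerated local linear rate on non-convex problems with a polyhedral non-smooth part.

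**Key words:** inertial proximal-gradient algorithm; non-convex optimization; FISTA; modified energy; KL exponent; acceleration

**AMS subject classifications:** 90C26; 90C30; 65K10

## 1 Introduction

In this paper $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g:\mathbb R^m\to\mathbb R$ is a possibly non-convex function of class $C^4$. Our problem is
$$\inf_{x\in\mathbb R^m}F(x),\qquad F=f+g.\tag{1}$$
We suppose that $\operatorname{dom}f$ has diameter at most $R>0$, and that the derivatives of $g$ of orders $2,3,4$ are bounded in norm by $L_g,M_g,K_g$. These boundedness assumptions can be dropped when $F$ is coercive (Corollary 11).

Starting from $x_{-1},x_0\in\operatorname{dom}f$, we iterate
$$\text{(c-PADISNO)}\qquad\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=\operatorname{prox}_{sf}(y_n-s\nabla g(z_n)).\end{cases}$$
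The name is taken from László [1], and earlier versions appear in [2, 3, 4]. The choice $\beta_n\equiv0$ is iPiano [5]. FISTA [6] has $\beta_n=\alpha_n=(t_n-1)/t_{n+1}$, where $t_0=1$ and either $t_{n+1}=t_n+\frac12$ or $t_{n+1}=\frac12(1+\sqrt{1+4t_n^2})$. We call these two sequences $(\alpha_n)$ the *FISTA parameters*. Both increase, and $1-\alpha_n\sim3/n$.

For $\alpha_n\to\alpha$ and $\beta_n\to\beta$, convergence is proved in [1] under the Kurdyka-Łojasiewicz (KL) property and the condition
$$sL_g\left(|\beta|+\tfrac12\right)<1-|\alpha|.\tag{2}$$
That paper leaves the case $\alpha_n\to1$ open. It also gives numerical evidence, but no proof, that different inertial terms perform better than $\beta_n=\alpha_n$ or $\beta_n\equiv0$.

Other analyses for non-convex $g$ meet the same barrier [4, 5]. For equal inertial terms, Wen, Chen and Pong [7] need $\sup\alpha_n<(1+sl)^{-1/2}$, where $l$ is the modulus of weak convexity of $g$. The accelerated methods of [8, 9, 10] change the iteration, through a second proximal step, a descent test or a modified auxiliary sequence. We know of no convergence theorem for c-PADISNO on problem (1) with a constant step and $\alpha_n\to1$.

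We show that the two questions are linked: full inertia is possible, and it requires two different inertial terms. Fix $\tau\in(0,\frac12)$ and put $\Lambda=(1+\sup_n|\beta_n|)L_g+M_gR+K_gR^2$. In place of (2) we assume
$$\boxed{\,0\le\alpha_n\le1,\qquad \rho_n:=1-\alpha_n-sL_g|\beta_n-\tau|\ge0,\qquad s\Lambda\le\varepsilon,\,}\tag{C}$$
where $\varepsilon>0$ depends only on $\tau$. If $\tau<\frac1{10}$, condition (C) also requires that the indices with $\alpha_n<1-10\tau$, if any, form a finite initial segment of $\mathbb N$. This holds whenever $\alpha_n$ increases to $1$.

The main case is $\beta_n\equiv\tau$. It allows the FISTA parameters and even $\alpha_n\equiv1$. For $\tau\ge\frac1{10}$ it allows any rule for $\alpha_n\in[0,1]$, including rules that depend on the iterates.

To state the results, set
$$w_n=x_n+\tau(x_n-x_{n-1}),\qquad v_n=\operatorname{prox}_{sf}(w_n-s\nabla g(w_n)),$$
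$$\Delta=F(x_0)-\min F+\tfrac1{2s}\|x_0-x_{-1}\|^2.$$
The points $v_n$ only serve to measure stationarity.

**Theorem 1.** *For every $\tau\in(0,\frac12)$ there are $\varepsilon,C>0$, depending only on $\tau$, such that (C) implies the following.*

*(a) $\sum_n\|x_n-x_{n-1}\|^4<\infty$, and $F(x_n)\le\min F+C\Delta$ for all $n\ge0$.*

*(b) $\sum_{n\ge2}\operatorname{dist}^2(0,\partial F(v_n))\le C\Delta/s$, and $F(v_n)\le\min F+C\Delta$ for all $n\ge2$.*

*(c) $F(x_n)$ has a limit $F_\infty$. Every cluster point $x^*$ of $(x_n)$ is a critical point of $F$, and $F(x^*)=F_\infty$.*

**Theorem 2.** *Assume (C), and let $F$ have the KL exponent $\theta\in(\frac12,1)$ at the cluster points of $(x_n)$. Put $q=1/(2\theta-1)$. Suppose that $\rho_n\ge an^{-p}$ for large $n$, where $a>0$, $0\le p\le1$ and $1+p<q$. If $p=1$, suppose also that $a\ge q$ and $\alpha_n\to1$. Then $(x_n)$ has finite length and converges to a critical point $x^*$. Moreover,*
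$$F(x_n)-F(x^*)\le O(n^{-q}),\qquad\|x_n-x^*\|=O(n^{-(q-1-p)/2}).$$

A KL exponent can always be increased. So for $\beta_n\equiv\tau$, the FISTA parameters give convergence for all exponents below $\frac34$. The choice $1-\alpha_n=1/\log(n+3)$ gives convergence for every semi-algebraic $F$.

**Theorem 3.** *Assume (C) with $\beta_n\equiv\tau$. There are $C,c>0$, depending only on $\tau$, with the following properties.*

*(a) If $g$ is convex and $(\alpha_n)$ are FISTA parameters, then*
$$F(x_n)-\min F\le C\,\frac{\Delta+R^2/s}{(n+1)^2}\qquad(n\ge0).$$

*(b) Let $f$ be polyhedral, $0<\mu\le L_g$ and $\alpha_n\equiv1-\sqrt{s\mu}$. Suppose that $F(y)\ge F(x^*)+\frac\mu2\|y-x^*\|^2$ near some cluster point $x^*$. Then $x_n\to x^*$ and $F(x_n)-F(x^*)=O\big((1-c\sqrt{s\mu})^n\big)$.*

The last theorem shows that the interval $(0,\frac12)$ is exact and that the term $K_gR^2$ in $\Lambda$ is needed.

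**Theorem 4.** *(a) Let $\alpha_n\in[0,1]$, $\alpha_n\to\alpha$, $\beta_n\to\beta$, and let $s,L>0$ satisfy $sL\le1$ and*
$$sL\operatorname{dist}\left(\beta,[0,\tfrac12]\right)>1-\alpha.$$
*Then there are a polyhedral $f$ on $\mathbb R^3$ with bounded domain and a quadratic $g$ with $L_g\le L$ having the following property. For a nonempty open set of starting points $x_{-1}=x_0$, the sequence $(x_n)$ is eventually periodic, does not converge, and has no critical cluster point.*

*(b) Let $\beta\in\{0,\frac12\}$ and $\eta>0$. For every $\alpha\le1$ close enough to $1$ there are $f,g,s$ with $s\Lambda\le\eta$ such that c-PADISNO with the constant parameters $\alpha,\beta$ has a non-constant periodic orbit.*

*(c) For $\beta\in(0,\frac12)$, statement (b) holds with $s\Lambda\le\eta$ replaced by $s(L_g+M_gR)\le\eta$ and $sK_gR^2\le C_0$, where $C_0$ is an absolute constant.*

Thus, for small steps and $\alpha\ge0$, the sharp form of (2) has $\operatorname{dist}(\beta,[0,\frac12])$ in place of $|\beta|+\frac12$. Remark 12 deduces that different inertial terms give an unbounded gain in speed over safely tuned equal ones.

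The value $\frac12$ also appears in the work of Pasechnyuk-Vilensky and Takáč [11], where it plays the opposite role. On smooth strongly convex functions, with a step chosen from $L_g$ alone, they show that acceleration requires $\beta\ge\frac12$ asymptotically. This is consistent with our results, because our step also depends on $M_g$, $K_g$ and $R$.

Several ingredients of the proofs are known. Non-negative combinations of subgradient inequalities at different lags are Zames–Falb multipliers [12, 13]. Modified energies come from backward error analysis [14], and the damping effect of $\beta>0$ was studied in [15]. Trading the decay of friction against the Łojasiewicz exponent goes back to [16]. Cycles on roots of unity are due to [17], and an extra coordinate for reaching a cycle from rest is used in [11]. The new step is Proposition 10, where the multiplier for the convex term is chosen to cancel the Taylor errors of the non-convex term up to third order.

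### 1.1 A motivating computation

Write $d_n=x_n-x_{n-1}$. Let $g$ be quadratic, $\beta_n=\alpha_n/2$ and $s<2/L_g$, so that $P=\frac1sI-\frac12\nabla^2g$ is positive definite. The iteration becomes
$$-P(d_{n+1}-\alpha_nd_n)\in\partial f(x_{n+1})+\nabla g\left(\tfrac{x_n+x_{n+1}}2\right).$$
The midpoint rule is exact for quadratics, a fact also used in convex splitting schemes [18]. Pairing with $d_{n+1}$ therefore gives
$$F(x_{n+1})+\tfrac12\|d_{n+1}\|_P^2+\tfrac12\|d_{n+1}-\alpha_nd_n\|_P^2\le F(x_n)+\tfrac{\alpha_n^2}2\|d_n\|_P^2 .$$
So the energy does not increase even for $\alpha_n=1$, whatever the signs of the eigenvalues of $\nabla^2g$.

For general $g$ an error of order $\|d_n\|^3$ appears. On a slow closed orbit the dissipation $\|d_{n+1}-d_n\|^2$ is only of order $\|d_n\|^4$, so the cubic error must be cancelled exactly. We do this by comparing $x_{n+1}$ with both past and future iterates. The weights can be given the signs required by convexity when $\beta<\frac12$. The dissipation that remains is proportional to $\beta$, which explains the condition $\beta>0$.

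### 1.2 The organization of the paper

Section 2 fixes the notation. Section 3 states four facts about sequences, which are proved in the Appendix. Section 4 constructs the modified energy and proves Theorem 1. Theorems 2 and 3 are proved in Section 5, and Theorem 4 in Section 6.

## 2 Preliminaries

Since $f$ is convex and $g$ is smooth, the limiting subdifferential of $F$ is $\partial F=\partial f+\nabla g$. A point $x$ is *critical* if $0\in\partial F(x)$, or equivalently if $x=\operatorname{prox}_{sf}(x-s\nabla g(x))$.

**Definition 1.** $F$ has the *KL exponent* $\theta\in[0,1)$ at $\bar x$ if, for some $K>0$,
$$(F(x)-F(\bar x))^\theta\le K\operatorname{dist}(0,\partial F(x))$$
whenever $x$ is close to $\bar x$ and $F(x)-F(\bar x)$ is positive and small.

A semi-algebraic $F$ has a KL exponent at each critical point [19]. The exponent is $\frac12$ if $f$ is polyhedral and $g$ is quadratic [20].

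We write $d_n=x_n-x_{n-1}$ and $e_n=d_{n+1}-d_n$. The letters $C,c$ denote positive constants that depend only on $\tau$ and may change from line to line.

Replacing $f,g,x_n$ by $sR^{-2}f(R\,\cdot)$, $sR^{-2}g(R\,\cdot)$, $x_n/R$ reduces Theorems 1–3 to the case $s=R=1$. We use this normalization in Sections 4 and 5. Under (C) we then have
$$\|d_n\|\le1,\qquad L_g,M_g,K_g\le\varepsilon,\qquad L_g|\beta_n-\tau|\le\varepsilon.$$

## 3 Abstract results on sequences

The first lemma says that shifting an index only produces a telescoping term.

**Lemma 5.** *Let $i_0\le0\le i_1$, and let $a_{i_0},\dots,a_{i_1}$ be real numbers with sum $a$. There are numbers $a_i'$, $i_0\le i<i_1$, with $\sum a_i'=\sum ia_i$, such that every scalar or vector sequence $(\omega_n)$ satisfies*
$$\sum_ia_i\omega_{n+i}=a\omega_n+\Omega_{n+1}-\Omega_n,\qquad\Omega_n=\sum_ia_i'\omega_{n+i}.$$

The second provides the weights for the subgradient inequalities.

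**Lemma 6.** *Let $\tau\in(0,\frac12)$ and $\eta>0$. There are $J\ge3$ and $\nu_{-1},\dots,\nu_J$ such that $\nu_j\le0$ for $j\ne1$, $\nu_0<0$, $\nu_2<0$,*
$$\sum\nu_j=0,\qquad\sum j\nu_j=1,\qquad\sum j^2\nu_j=2\tau,\qquad\sum j^3\nu_j=-3\tau,\tag{3}$$
*and $\lambda:=\sum|\nu_j|\,j(j+1)/2\le\tau+\frac12+\eta$.*

The third is a discrete Gagliardo–Nirenberg inequality.

**Lemma 7.** *If $(x_n)$ lies in a set of diameter at most $1$, then there are numbers $V_n$ with $|V_n|\le\|d_n\|^3$ and*
$$\|d_n\|^4\le60\|e_n\|^2+2(V_{n+1}-V_n).$$

The last one yields the rates of Theorem 2.

**Lemma 8.** *Let $q,A>0$ and $H_n\ge0$. If $H_n-H_{n+1}\ge\min\{q/n,AH_n^{1/q}\}H_n$ for large $n$, then $H_n=O(n^{-q})$.*

## 4 The convergence of c-PADISNO with full inertia

Put $\bar\gamma=\min\{1,10\tau\}$ and assume (C) with $\varepsilon\le\bar\gamma^2/50$. We shall decrease $\varepsilon$ once, at the end of the proof of Proposition 10. No constant before that point depends on $\varepsilon$.

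Let $\gamma_n=1-\alpha_n$, and define the friction term $r_n=\gamma_nd_n+\nabla g(z_n)-\nabla g(w_n)$. The algorithm reads
$$\xi_{n+1}:=-e_n-r_n-\nabla g(w_n)\in\partial f(x_{n+1}).\tag{4}$$
We have $\|r_n-\gamma_nd_n\|\le(\gamma_n-\rho_n)\|d_n\|$ and $0\le\gamma_n-\rho_n\le\min\{\gamma_n,\varepsilon\}$. In particular, $r_n$ lies in the ball having the segment $[0,(2\gamma_n-\rho_n)d_n]$ as a diameter. Hence
$$\begin{gathered}\|d_n-r_n\|\le(1-\rho_n)\|d_n\|,\qquad\langle r_n,d_n\rangle\ge\rho_n\|d_n\|^2,\\ \|r_n\|^2\le\min\{2\gamma_n,\gamma_n+\varepsilon\}\langle r_n,d_n\rangle.\end{gathered}\tag{5}$$

Introduce the linearization errors
$$B_n(y)=f(y)-f(x_{n+1})-\langle\xi_{n+1},y-x_{n+1}\rangle,$$
$$Q_n(y)=g(y)-g(w_n)-\langle\nabla g(w_n),y-w_n\rangle.$$
The function $B_n$ is convex and non-negative, and it vanishes at $x_{n+1}$. By (4), with a constant independent of $y$,
$$F(y)=B_n(y)+Q_n(y)-\langle e_n+r_n,y\rangle+\text{const}.\tag{6}$$
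The energy and the dissipation are
$$E_n=F(x_n)+\tfrac12\|d_n\|^2,\qquad\delta_n=\|e_n\|^2+\|r_n\|^2+\|d_n\|^4+B_n(x_n)+B_n(x_{n+2}).$$
Finally, let $h_n=\nabla^2g(w_n)[d_n,d_n]$ and $\chi_n=\delta_{n-1}+\delta_n+\|d_n\|\sqrt{\delta_{n-1}+\delta_n}$.

**Lemma 9.** *The following estimates hold, the first for $n\ge0$ and the others for $n\ge1$.*

*(i) $E_{n+1}\le E_n-(\frac12\rho_n-3\varepsilon)\|d_n\|^2$.*

*(ii) $\delta_n\le C\sum_{i=-1}^2\|d_{n+i}\|^2$.*

*(iii) $|h_n|+|Q_n(x_n)|+|F(x_{n+1})-F(x_n)|\le C\chi_n$.*

*(iv) $\|v_n-w_n\|^2+\operatorname{dist}^2(0,\partial F(v_n))\le C\delta_n$ and $|F(v_n)-F(x_n)|\le C\chi_n$.*

*Proof.* (i) Put $a=e_n+r_n=d_{n+1}-(d_n-r_n)$. By (6),
$$F(x_{n+1})-F(x_n)=-B_n(x_n)+Q_n(x_{n+1})-Q_n(x_n)-\langle a,d_{n+1}\rangle.\tag{7}$$
By (5), $2\langle a,d_{n+1}\rangle\ge\|d_{n+1}\|^2+\|a\|^2-(1-\rho_n)\|d_n\|^2$. Since $\|x_{n+1}-w_n\|\le\|a\|+\frac32\|d_n\|$, the two terms with $Q_n$ contribute at most $\varepsilon\|a\|^2+3\varepsilon\|d_n\|^2$. This proves (i).

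(ii) The sum $B_n(x_n)+B_{n-1}(x_{n+1})$ equals $\langle\xi_{n+1}-\xi_n,d_{n+1}\rangle$. Thus
$$\begin{aligned}B_n(x_n)+B_{n-1}(x_{n+1})={}&-\langle e_n+r_n-e_{n-1}-r_{n-1},d_{n+1}\rangle\\&-\langle\nabla g(w_n)-\nabla g(w_{n-1}),d_{n+1}\rangle.\end{aligned}\tag{8}$$
Here $w_n-w_{n-1}=d_n+\tau e_{n-1}$ and $\|r_n\|\le2\|d_n\|$. Using (8) at $n$ and at $n+1$ gives (ii).

(iii) By Taylor's formula and $\|d_n\|^3\le\|d_n\|\sqrt{\delta_n}$, the last inner product in (8) is $h_n+O(\chi_n)$. The other terms of (8) are $O(\chi_n)$, so $|h_n|\le C\chi_n$. Likewise,
$$Q_n(x_n)=\tfrac12\tau^2h_n+O(\chi_n),\qquad Q_n(x_{n+1})=\tfrac12(1-\tau)^2h_n+O(\chi_n).$$
Now apply (7).

(iv) The point $v_n$ minimizes $B_n(y)-\langle a,y-w_n\rangle+\frac12\|y-w_n\|^2$. Compare it with $y=w_n+\tau e_n=x_n+\tau d_{n+1}$, where $B_n(y)\le B_n(x_n)$ by convexity. This gives $B_n(v_n)+\|v_n-w_n\|^2\le C\delta_n$. The bound on the distance follows from
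$$w_n-v_n+\nabla g(v_n)-\nabla g(w_n)\in\partial F(v_n).$$
The bound on $F(v_n)-F(x_n)$ follows from (6) and (iii). ∎

One checks that $(\tau+\frac12)^2/(4\tau)\le0.9/\bar\gamma$. We can therefore fix weights as in Lemma 6 with $\lambda^2/(4\tau)\le0.91/\bar\gamma$. Let $\ell=J+2$, and let $N$ be the least integer $\ge\ell+1$ such that $\gamma_n\le\bar\gamma$ for all $n\ge N$. For $n\ge N$ put
$$D_n=\sum_{|i|\le\ell}\delta_{n+i},\qquad\Xi_n=D_n+\|d_n\|\sqrt{D_n},\qquad\kappa_n=\max\left\{\tfrac1{20},1-\tfrac{2\gamma_n}{\bar\gamma}\right\}.$$
For $|i|<\ell$ we have $\|d_{n+i}-d_n\|\le C\sqrt{D_n}$, and hence $\chi_{n+i}\le C\Xi_n$.

**Proposition 10.** *If $\varepsilon=\varepsilon(\tau)$ is small enough, there is a sequence $(H_n)_{n\ge N}$ such that*
$$|H_n-E_n|\le C\Xi_n,\qquad H_n-H_{n+1}\ge cD_n+\kappa_n\rho_n\|d_n\|^2.\tag{9}$$

*Proof.* Write $a_n\preceq b_n$ if $a_n\le b_n+S_{n+1}-S_n$ for all $n\ge N$, where $(S_n)$ is some sequence with $|S_n|\le C\Xi_n$. Such relations can be added and chained. We must prove that $E_{n+1}-E_n\preceq-cD_n-\kappa_n\rho_n\|d_n\|^2$, and then $H_n=E_n-S_n$ satisfies (9).

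Let $u_n=\sum\nu_jx_{n+j}$. Evaluate (6) at $y=x_{n+j}$, multiply by $\nu_j$ and sum. The signs of the weights give
$$\begin{aligned}\sum\nu_jF(x_{n+j})\le{}&-c\,\big(B_n(x_n)+B_n(x_{n+2})\big)\\&-\langle e_n,u_n\rangle-\langle r_n,u_n\rangle+\sum\nu_jQ_n(x_{n+j}).\end{aligned}\tag{10}$$
We treat the terms in turn. Let $\nu_i'$ be the numbers that Lemma 5 associates with $(\nu_j)$, so that $\sum\nu_i'=1$. We shall also use
$$x_{n+j}=x_n+jd_n+\eta_{n,j},\qquad\eta_{n,j}=\sum_{0\le i<j}(j-i)e_{n+i}\qquad(-1\le j\le J).$$
The coefficients of $\eta_{n,j}$ add up to $j(j+1)/2$.

**Step I. The function values.** The left side of (10) is $\bar F_{n+1}-\bar F_n$, where $\bar F_n=\sum\nu_i'F(x_{n+i})$. Lemma 9(iii) gives $|\bar F_n-F(x_n)|\le C\Xi_n$. Hence
$$F(x_{n+1})-F(x_n)\preceq\sum\nu_jF(x_{n+j}).$$

**Step II. The inertial term.** We have $u_{n-1}=\sum\nu_i'd_{n+i}$ and $u_n-u_{n-1}=\sum\nu_jd_{n+j}$. Therefore
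$$\begin{aligned}\langle e_n,u_n\rangle&=\langle d_{n+1},u_n\rangle-\langle d_n,u_{n-1}\rangle-\sum\nu_j\langle d_n,d_{n+j}\rangle\\&=U_{n+1}-U_n+\tfrac12\sum\nu_j\|d_{n+j}-d_n\|^2,\end{aligned}$$
where
$$U_n=\langle d_n,u_{n-1}\rangle-\tfrac12\sum\nu_i'\|d_{n+i}\|^2=\tfrac12\|d_n\|^2-\tfrac12\sum\nu_i'\|d_{n+i}-d_n\|^2.$$
Up to sign, $d_{n+j}-d_n$ is a sum of $|j|$ consecutive terms of $(e_n)$. The Cauchy–Schwarz inequality and Lemma 5 give $\|d_{n+j}-d_n\|^2\preceq j^2\|e_n\|^2$. For $j=1$, the only index with a positive weight, the two sides are equal. By (3),
$$-\langle e_n,u_n\rangle\preceq\tfrac12\|d_n\|^2-\tfrac12\|d_{n+1}\|^2-\tau\|e_n\|^2.$$

**Step III. The friction term.** Since $u_n-d_n=\sum\nu_j\eta_{n,j}$, we have $\|u_n-d_n\|\le\sum\lambda_i\|e_{n+i}\|$ with fixed numbers $\lambda_i\ge0$ of sum $\lambda$. Young's inequality and Lemma 5 give
$$\|r_n\|\|u_n-d_n\|\preceq0.99\tau\|e_n\|^2+\frac{\lambda^2}{3.96\tau}\|r_n\|^2\le0.99\tau\|e_n\|^2+\frac{0.92}{\bar\gamma}\|r_n\|^2.$$
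By (5) and $\gamma_n+\varepsilon\le1.02\bar\gamma$, we have $\frac{0.93}{\bar\gamma}\|r_n\|^2\le(1-\kappa_n)\langle r_n,d_n\rangle$. Consequently
$$-\langle r_n,u_n\rangle\preceq0.99\tau\|e_n\|^2-0.01\|r_n\|^2-\kappa_n\rho_n\|d_n\|^2.$$

**Step IV. The non-convex term.** Put
$$\Theta_n=\|d_n\|^4+\sum_{i=0}^J\|e_{n+i}\|^2,\quad k_n=\nabla^2g(w_n)[d_n,e_n],\quad T_n=\nabla^3g(w_n)[d_n,d_n,d_n].$$
We have $x_{n+j}-w_n=(j-\tau)d_n+\eta_{n,j}$ and $\|d_n\|^2\|e_{n+i}\|\le\Theta_n$. Taylor's formula gives
$$Q_n(x_{n+j})=\tfrac12(j-\tau)^2h_n+(j-\tau)\nabla^2g(w_n)[d_n,\eta_{n,j}]+\tfrac16(j-\tau)^3T_n+O(\varepsilon\Theta_n).$$
Since $w_{n+1}-w_n=d_n+(1+\tau)e_n$, it also gives, for $0\le i<J$,
$$\nabla^2g(w_n)[d_n,e_{n+i}]=k_{n+i}+O(\varepsilon\Theta_n),\qquad h_{n+1}-h_n=2k_n+T_n+O(\varepsilon\Theta_n).$$
With $b=\tau(1+\tau)$, the equations (3) imply
$$\sum\nu_j(j-\tau)^2=0,\qquad\sum\nu_j(j-\tau)\frac{j(j+1)}2=-b,\qquad\sum\nu_j(j-\tau)^3=-3b.$$
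Hence $\sum\nu_jQ_n(x_{n+j})=\sum a_ik_{n+i}-\frac b2T_n+O(\varepsilon\Theta_n)$, with fixed numbers $a_i$ of sum $-b$. We have $|k_{n+i}|\le C\Xi_n$, and Lemma 9(iii) gives $|h_n|\le C\Xi_n$. So, by Lemma 5,
$$\begin{aligned}\sum\nu_jQ_n(x_{n+j})&\preceq-\tfrac b2(2k_n+T_n)+C\varepsilon\Theta_n\\&\le-\tfrac b2(h_{n+1}-h_n)+C\varepsilon\Theta_n\preceq C\varepsilon\big(\|e_n\|^2+\|d_n\|^4\big).\end{aligned}$$

**Step V. Absorption.** Inserting Steps I–IV in (10), we obtain
$$\begin{aligned}E_{n+1}-E_n\preceq{}&-c\,\big(B_n(x_n)+B_n(x_{n+2})\big)-0.01\tau\|e_n\|^2-0.01\|r_n\|^2\\&-\kappa_n\rho_n\|d_n\|^2+C\varepsilon\big(\|e_n\|^2+\|d_n\|^4\big).\end{aligned}$$
Lemma 7 gives $-\|e_n\|^2\preceq-\frac1{61}(\|e_n\|^2+\|d_n\|^4)$. Fix $\varepsilon$ so that $C\varepsilon\le0.01\tau/122$. Then $E_{n+1}-E_n\preceq-c\delta_n-\kappa_n\rho_n\|d_n\|^2$. Finally, $-\delta_n\preceq-D_n/(2\ell+1)$ by Lemma 5. ∎

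*Proof of Theorem 1.* We may assume $\min F=0$, so that $E_0=\Delta$. By Lemma 9(i), $E_{n+1}\le E_n-\frac{\bar\gamma}4\|d_n\|^2$ when $\gamma_n>\bar\gamma$, and $E_{n+1}\le2E_n$ always. By (C), at most $2\ell+4$ indices $n\le N+\ell+2$ satisfy $\gamma_n\le\bar\gamma$. So on this range $E_n\le C\Delta$ and $\sum\|d_n\|^2\le C\Delta$. Lemma 9(ii) and (9) then give $\sum_{n=1}^{N+\ell}\delta_n\le C\Delta$ and $H_N\le C\Delta$.

Since $\|d_n\|\le1$, the sequence $(\Xi_n)$ is bounded. Thus the nonincreasing sequence $(H_n)$ is bounded below and has a limit $F_\infty$. By (9), $\sum D_n<\infty$. It follows that $d_n\to0$, $\Xi_n\to0$ and $F(x_n)\to F_\infty\ge0$. Summing (9) now yields $\sum_{n\ge1}\delta_n\le C\Delta$.

From (9) we also get $cD_n\le H_n-F_\infty$ and $E_n\le H_n+\frac14\|d_n\|^2+CD_n$. Therefore
$$F(x_n)-F_\infty+\tfrac14\|d_n\|^2+D_n\le C(H_n-F_\infty)\qquad(n\ge N).\tag{11}$$
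In particular $E_n\le C\Delta$ for all $n$. This proves (a), and (b) follows from Lemma 9(iv).

Let $x_{n_k}\to x^*$. Then $w_{n_k}$ and $v_{n_k}$ also tend to $x^*$, so $x^*$ is critical by the continuity of the proximal map. The sequence $(\xi_n)$ is bounded by (4). The subgradient inequality thus gives $\limsup f(x_{n_k})\le f(x^*)$, and lower semicontinuity gives $F(x^*)=F_\infty$. ∎

**Corollary 11.** *Let $f$ be proper, convex and lower semicontinuous, let $g\in C^4$, and let $F$ be coercive. Take $x_{-1}=x_0\in\operatorname{dom}f$, $\beta_n\equiv\tau$ and $(\alpha_n)$ as in (C). There are $s_0,R,L_g>0$, independent of $(\alpha_n)$, such that Theorems 1–3 hold for all $0<s\le s_0$.*

*Proof.* Take a closed cube whose interior contains $\{F\le\min F+C\Delta\}$. Add its indicator function to $f$, and multiply $g$ by a smooth cut-off equal to $1$ on the concentric cube of triple size. Theorem 1 applies to the new problem for small $s$. It keeps $x_n$ and $v_n$ ($n\ge2$) in the interior of the cube, so these points are the same as for the original problem. The proof of Theorem 3(a) uses the convexity of $g$ only in the larger cube. ∎

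## 5 Convergence rates

In this section we add a constant to $F$ so that $F_\infty=0$. Then $H_n\downarrow0$.

*Proof of Theorem 2.* The cluster set is compact and $F$ vanishes on it. The points $v_n$ approach this set, and $F(v_n)\to0$. A finite covering and Lemma 9(iv) give $F(v_n)\le A_1D_n^{1/(2\theta)}$ for some $A_1$ and all large $n$. By (9) and Lemma 9(iv), there is $A_2$ such that, for large $n$,
$$H_n\le F(v_n)+\tfrac35\|d_n\|^2+CD_n\le\tfrac35\|d_n\|^2+A_2D_n^{1/(2\theta)}.$$
If $\|d_n\|^2\ge\frac32H_n$, then (9) gives $H_n-H_{n+1}\ge\frac32\kappa_n\rho_nH_n\ge\frac qnH_n$ for large $n$. Otherwise $A_2D_n^{1/(2\theta)}\ge H_n/10$, and (9) gives $H_n-H_{n+1}\ge AH_n^{1+1/q}$ with a fixed $A>0$. By Lemma 8, $H_n=O(n^{-q})$. The bound on $F(x_n)$ follows from (11).

Next, (9) and the Cauchy–Schwarz inequality give
$$\sum_{k=n}^{2n-1}\|d_k\|\le(20H_n)^{1/2}\Big(\sum_{k=n}^{2n-1}\rho_k^{-1}\Big)^{1/2}=O\big(n^{-(q-1-p)/2}\big).$$
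Summing over $n,2n,4n,\dots$ proves the remaining claims. ∎

*Proof of Theorem 3.* **(a)** Critical points are now minimizers, so $\min F=0$. Place a minimizer at the origin, so that $\|x_n\|\le1$. We have $r_n=\gamma_nd_n$, $\rho_n=\gamma_n$ and $B_n(0),Q_n(0)\ge0$. Comparing $y=0$ and $y=x_n$ in (6) and using Lemma 9(iii), we get
$$\langle d_{n+1}-\alpha_nd_n,x_n\rangle\le-F(x_n)+C\Xi_n.$$
The sequence $P_n=\frac12\|x_{n-1}\|^2+t_n\langle x_{n-1},d_n\rangle$ satisfies
$$P_{n+1}-P_n=t_{n+1}\langle d_{n+1}-\alpha_nd_n,x_n\rangle+(t_n-\tfrac12)\|d_n\|^2.$$
For the FISTA parameters, $1+\frac n2\le t_n\le1+n$, $\;0\le t_{n+1}^2-t_n^2\le t_{n+1}$, $\;t_{n+1}\gamma_n\le2$, and
$$\tfrac12(t_{n+1}^2-t_n^2)+t_n-\tfrac12=\tfrac12t_{n+1}^2(1-\alpha_n^2)\le t_{n+1}^2\gamma_n.$$
Set $W_n=t_n^2H_n+P_n$. By (9) and these relations,
$$W_{n+1}-W_n\le-ct_{n+1}^2D_n+Ct_{n+1}\Xi_n+(1-\kappa_n)t_{n+1}^2\gamma_n\|d_n\|^2.$$
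Since $1-\kappa_n\le C\gamma_n$, Young's inequality bounds the right side by $C\|d_n\|^2$ for $n\ge N_1$, where $N_1$ depends only on $\tau$.

By (11), $\|d_n\|^2\le CH_n$. Thus $t_n^2H_n\le W_n+t_n\|d_n\|$ implies $t_n^2H_n\le2(W_n+C_1)$ for a constant $C_1$. It follows that
$$W_{n+1}+C_1\le(1+Ct_n^{-2})(W_n+C_1)\qquad(n\ge N_1).$$
As $\sum t_n^{-2}<\infty$ and $W_{N_1}\le C(\Delta+1)$, we obtain $t_n^2H_n\le C(\Delta+1)$. Use (11) for $n\ge N_1$ and Theorem 1(a) for $n<N_1$.

**(b)** Since $d_n\to0$, the cluster set is connected. The function $F$ is constant on it, and $x^*$ is a strict local minimizer. Hence $x_n\to x^*$. Let $x^*=0$, $\gamma=\sqrt\mu$, $A=\nabla^2g(0)$ and
$$\psi(y)=f(y)-f(0)+\langle\nabla g(0),y\rangle\ge0.$$
As $f$ is polyhedral, $\psi$ is positively homogeneous near $0$. For small $y\in\operatorname{dom}f$ we have $F(y)=\psi(y)+\frac12A[y,y]+O(\|y\|^3)$, and so
$$\psi(y)+A[y,y]=\tfrac12F(y)+\tfrac16F(3y)+O(\|y\|^3),$$
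$$A[y,y]=F(2y)-2F(y)+O(\|y\|^3).$$
Near $0$ we have $F\ge0$, $\psi\ge0$ and $\|y\|^3=o(F(y))$. Therefore, for small $y\in\operatorname{dom}f$,
$$\psi(y)+A[y,y]\ge\tfrac13F(y),\qquad|A[y,y]|\le3F(y).$$

Now put $P_n=\langle x_{n-1},d_n\rangle+\frac\tau2A[x_{n-1},x_{n-1}]$. Then
$$P_{n+1}-P_n\le\langle e_n,x_n\rangle+\tau A[d_n,x_n]+2\|d_n\|^2.$$
Substitute for $e_n$ from (4), expand $\nabla g(w_n)$ at $0$, and use $\langle\xi_{n+1},x_n\rangle\ge f(x_n)-f(0)-B_n(x_n)$. Since $\gamma\|x_n\|\le\sqrt{2F(x_n)}$, for large $n$ we find
$$\begin{aligned}P_{n+1}-P_n&\le-\psi(x_n)-A[x_n,x_n]+\gamma\|x_n\|\|d_n\|+\delta_n+C\|d_n\|^2+C\|x_n\|^3\\&\le-\tfrac14F(x_n)+C(\|d_n\|^2+\delta_n)\\&\le-\tfrac14H_n+C(\|d_n\|^2+D_n).\end{aligned}$$
Also, $\gamma|P_n|\le C(F(x_{n-1})+\|d_n\|^2)\le CH_n$ by Lemma 9(iii) and (11). For a small $c_1>0$ depending only on $\tau$, the sequence $W_n=H_n+c_1\gamma P_n$ therefore satisfies $\frac12H_n\le W_n\le2H_n$. By (9), it also satisfies
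$$W_{n+1}\le W_n-\tfrac14c_1\gamma H_n\le(1-\tfrac18c_1\gamma)W_n.$$
The claim follows from (11). ∎

**Remark 12.** Consider problems with $f$ polyhedral, $g$ quadratic and $L_g\le L$. For $0<\beta<\frac12$, Theorems 1–3 give global convergence to a critical point together with the local factor $1-c\sqrt{\mu/L}$.

Now let $\sigma=\operatorname{dist}(\beta,[0,\frac12])>0$, $\alpha\in[0,1]$ and $sL\le1$. By Theorem 4(a), constant parameters that converge on all these problems satisfy $1-\alpha\ge\sigma sL$. For $g(x)=\frac\mu2x^2$ on an interval around $0$, write the characteristic roots as $1-\zeta_1$ and $1-\zeta_2$. Then $\zeta_1\zeta_2=s\mu$ and $\zeta_1+\zeta_2=1-\alpha+s\mu(1+\beta)$. For small $\mu/L$, one root therefore has modulus at least $1-4\mu/(\sigma L)$. So no such tuning is both safe and accelerated.

## 6 Sharpness of the conditions

We identify $\mathbb R^2$ with $\mathbb C$. A given sequence is an orbit of c-PADISNO exactly when
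$$\xi_n:=\tfrac1s(y_{n-1}-x_n)-\nabla g(z_{n-1})\in\partial f(x_n)\qquad(n\ge1).$$

*Proof of Theorem 4(a).* By scaling we may take $s=1$.

**Step I. A cycle for the limit parameters.** For $g_0(y)=\frac h2|y|^2$, the sequence $p_n=e^{in\omega}$ and the constant parameters $\alpha,\beta$, we have $\xi_n=\zeta p_n$, where
$$\zeta e^{i\omega}=Z:=-h+(1+b)(1-\cos\omega)+i(b-1)\sin\omega,\qquad b=\alpha-h\beta.$$
We choose $|h|\le L$ and $\omega$ so that $(p_n)$ has a minimal period $P\ge2$, $\zeta+h\ne0$, and
$$\langle\zeta p_k,p_j-p_k\rangle<0\quad\text{whenever }p_j\ne p_k.\tag{12}$$

Let $\beta>\frac12$. For $h=-L$ and $\omega\to0$, the ratio $(\arg Z)/\omega$ tends to $\beta-(1-\alpha)/L>\frac12$. Fix $\omega=2\pi/P$ so small that $\arg Z>\omega/2$ at $h=-L$. We have $\arg Z\le0$ at $h=0$, and $\operatorname{Re}Z>0$ for $h\le0$. So some $h\in[-L,0)$ gives $\omega/2<\arg Z<\omega$. Then $0<|\arg\zeta|<\omega/2$, which gives both requirements.

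Let $\beta<0$. For $(1-\alpha)/|\beta|<h\le L$ we have $b>1$. Define $\omega\in(0,\pi/3]$ by $2\cos\omega=1+(1-h)/b$. Then $\zeta=b-1>0$, which gives both requirements. Since $\omega$ is continuous and strictly increasing in $h$, we can make $\omega/2\pi$ rational.

**Step II. Reaching the cycle from rest.** Let $\xi_n$ now be computed for $g_0$ and $(p_n)$ with the actual parameters, and with $p_{-1}$ replaced by $p_0$. Then $\xi_n-\zeta p_n\to0$. Choose $\eta>0$ so that (12) survives adding $\eta\|p_j-p_k\|_1$ to its left side, and so that $\|(\zeta+h)p_k\|_\infty>\eta$ for all $k$. Choose $n_1\ge3$ with $\|\xi_n-\zeta p_n\|_\infty\le\eta$ for $n\ge n_1$.

Take $\sigma_1>\dots>\sigma_{n_1}>0$ and define
$$a_{n+1}=a_n+\alpha_n(a_n-a_{n-1})-\sigma_{n+1}\qquad(0\le n<n_1),$$
with $a_{-1}=a_0$ chosen so that $a_{n_1}=0$. Then $a_0>\dots>a_{n_1}$. For $n>n_1$ put $a_n=0$. The same recursion then defines numbers $\sigma_n\le0$. Let $\varphi$ be a differentiable, strictly convex function with $\varphi'(a_k)=\sigma_k$ for $1\le k\le n_1$.

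For small $\lambda>0$ let $X_n=(a_n,\lambda p_n)$. For $X=(t,y)\in\mathbb R\times\mathbb C$ put
$$l_k(X)=\varphi(a_k)+\sigma_k(t-a_k)+\lambda\langle\xi_k,y-\lambda p_k\rangle+\lambda^2\|X-X_k\|_1$$
for $1\le k<n_1$, and
$$l_k(X)=\varphi(0)+\sigma_{n_1}t+\lambda\langle\zeta p_k,y-\lambda p_k\rangle+\lambda\eta\|y-\lambda p_k\|_1$$
for $n_1\le k<n_1+P$. Let $f=\max_kl_k$ on $[0,a_0+1]\times[-1,1]^2$ and $f=+\infty$ elsewhere. Let $g(X)=g_0(y)$.

For small $\lambda$, only $l_k$ attains the maximum at $X_k$. This follows from the strict convexity of $\varphi$ for pairs of points with different first coordinates, and from the choice of $\eta$ for pairs on the cycle. Hence $(\sigma_n,\lambda\xi_n)$ is an interior point of $\partial f(X_n)$ for $1\le n<n_1$. For $n\ge n_1$ it belongs to
$$\partial f(X_n)=(-\infty,\sigma_{n_1}]\times\lambda\big(\zeta p_n+[-\eta,\eta]^2\big).$$
So $(X_n)$ is the orbit that starts from rest at $X_0$. The last set does not contain $-\nabla g(X_n)=(0,-\lambda hp_n)$, so no point of the cycle is critical. A small change of $X_0$ affects only the subgradients required at $X_1$ and $X_2$. These are interior points, so the rest of the orbit is unchanged. ∎

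*Proof of Theorem 4(c), and of (b) for $\beta=0$.* Let $s=1$ and let $f$ be the indicator function of the closed unit disc. For a large integer $P$ and $1-\alpha\le P^{-4}$, put
$$\omega=2\pi/P,\qquad a=1+\beta(1-e^{-i\omega}),\qquad x_n=e^{in\omega}/a.$$
Then $|x_n|\le1$ and $z_n=e^{in\omega}$. This sequence is an orbit if $\nabla g(z_n)=\zeta z_n$, where
$$\zeta=\frac{(1+\alpha)(1-\cos\omega)-i(1-\alpha)\sin\omega}{a}.$$
Fix a smooth function $\phi$ with compact support in $(0,\infty)$ and $\phi(1)=1$. The function
$$g(re^{i\vartheta})=\tfrac12(\operatorname{Re}\zeta)r^2+P^{-1}(\operatorname{Im}\zeta)\,\phi(r)\sin P\vartheta$$
has the required gradients. We have $\zeta=O(P^{-2})$ and $\operatorname{Im}\zeta=O(\beta P^{-3}+P^{-5})$. Hence $L_g+M_g=O(1/P)$ and $K_g=O(\beta+P^{-2})$, which proves both claims. ∎

*Proof of Theorem 4(b) for $\beta=\frac12$.* On the ball of radius $3$ in $\mathbb C^2$ let
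$$g(u,v)=-\tfrac12(|u|^2+|v|^2)-\tfrac14\operatorname{Im}(u^2\bar v),\qquad-\nabla g=\left(u+\tfrac i2\bar uv,\;v-\tfrac i4u^2\right),$$
and cut $g$ off outside this ball. Fix any $s>0$. Put $p(t)=(e^{it},e^{2it})$, $\omega=2\pi/P$ and $x_n=p(n\omega)$. Let $f$ be the indicator function of the convex hull of these points.

The unitary map $(u,v)\mapsto(e^{i\omega}u,e^{2i\omega}v)$ preserves $g$ on the ball and shifts the sequence. So it suffices to show that $x_1$ is the unique maximizer of $\langle\xi_1,\cdot\rangle$ among the points $x_j$. This condition is open in $\alpha$, so we check it for $\alpha=1$.

Let $\Psi(t)=\langle\xi_1,p(t)\rangle$. As $\omega\to0$ we have $\xi_1\to(1+\frac i2,1-\frac i4)$. Thus $\Psi$ converges in $C^2$ to a function $\Psi_0$ with
$$\Psi_0(0)-\Psi_0(t)=(1-\cos t)(1-\tfrac12\sin t)+1-\cos2t.$$
This function has its only maximum modulo $2\pi$ at $0$, and $\Psi_0''(0)=-5$. For large $P$, the maximizers of $\Psi$ on $\omega\mathbb Z$ therefore lie, modulo $2\pi$, in a fixed interval around $0$ on which $\Psi''\le-4$.

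Expanding at $z_0=\frac32p(0)-\frac12p(-\omega)$, we find
$$-\nabla g(z_0)=\left(1-\tfrac\omega4+\tfrac{\omega^2}4+i\big(\tfrac12+\tfrac\omega2+\tfrac{7\omega^2}8\big),\;1+\tfrac\omega4+\omega^2+i\big(-\tfrac14+\omega-\tfrac{\omega^2}{16}\big)\right)+O(\omega^3),$$
$$x_1-x_0=\left(-\tfrac{\omega^2}2+i\big(\omega-\tfrac{\omega^3}6\big),\;-2\omega^2+i\big(2\omega-\tfrac{4\omega^3}3\big)\right)+O(\omega^4).$$
The vector $y_0-x_1$ has real components of order $\omega^2$. Hence
$$\Psi(\omega)-\Psi(0)=\tfrac58\omega^3+O(\omega^4)>0.$$
Concavity gives $\Psi(2\omega)-\Psi(\omega)\le O(\omega^3)-4\omega^2<0$. So $\omega$ is the unique maximizer on the grid. Finally, $\Lambda$ is bounded independently of $s$ and $P$, and $s$ can be taken as small as we like. ∎

## 7 Conclusions

For a convex non-smooth term and a non-convex $C^4$ term, the forward-backward algorithm tolerates full inertia with a constant step exactly when $0<\beta<\frac12$. This answers the question on $\alpha_n\to1$ raised in [1], and it shows that different inertial terms are necessary in that regime. In this range the algorithm is also accelerated, globally on convex problems and locally on non-convex problems with a polyhedral term.

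Two points are not settled here. First, the constant $\varepsilon(\tau)$ given by the proof is small, and we have not determined its best value. Second, for the FISTA parameters we prove convergence of the whole sequence only for KL exponents below $\frac34$, although Theorem 1 needs no KL assumption at all.

## Appendix A. Proofs of the abstract results

*Proof of Lemma 5.* For $i>0$, the difference $\omega_{n+i}-\omega_n$ is the increment in $n$ of $\omega_n+\dots+\omega_{n+i-1}$. For $i<0$, it is the increment of $-(\omega_{n+i}+\dots+\omega_{n-1})$. In both cases the coefficients add up to $i$. Multiply by $a_i$ and sum. ∎

*Proof of Lemma 6.* Put $\nu_j=0$ for $2<j<J$, and
$$\nu_2=\nu_J=-\frac{1+3\tau}{J^3-J+6}.$$
Then $\sum(j^3-j)\nu_j=-1-3\tau$, whatever the values of $\nu_{-1},\nu_0,\nu_1$. Determine these three from the first three equations in (3). The fourth equation then holds as well. As $J\to\infty$ we have $J^2\nu_J\to0$, so
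$$(\nu_{-1},\nu_0,\nu_1)\to\left(\tau-\tfrac12,\,-2\tau,\,\tau+\tfrac12\right),\qquad\lambda\to\tau+\tfrac12.$$
Since $0<\tau<\frac12$, every large $J$ works. ∎

*Proof of Lemma 7.* Let $\Phi(d)=\|d\|^2d$ and $V_n=\langle x_{n-1}-x_0,\Phi(d_n)\rangle$. Then
$$V_{n+1}-V_n=\|d_n\|^4+\langle x_n-x_0,\Phi(d_{n+1})-\Phi(d_n)\rangle.$$
Since $\|e_n\|\le2$, the last term has absolute value at most
$$3(\|d_n\|+\|e_n\|)^2\|e_n\|\le6\|d_n\|^2\|e_n\|+6\|e_n\|^3\le\tfrac12\|d_n\|^4+30\|e_n\|^2.$$
The claim follows. ∎

*Proof of Lemma 8.* Let the hypothesis hold for $n\ge n_1>q$. Take $K\ge(2q/A)^q$ with $H_{n_1}\le Kn_1^{-q}$, and suppose that $H_n\le Kn^{-q}$ for some $n\ge n_1$. If $H_n\le K(n+1)^{-q}$, the same bound holds for $H_{n+1}$. Otherwise $AH_n^{1/q}\ge2q/(n+1)\ge q/n$, and
$$H_{n+1}\le(1-q/n)Kn^{-q}\le K(n+1)^{-q}.$$
The claim follows by induction. ∎

## References

[1] S. C. László, Forward-backward algorithms with different inertial terms for structured non-convex minimization problems, arXiv:2002.07154.

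[2] J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward-backward-type methods, *SIAM J. Optim.* 27 (2017).

[3] P. R. Johnstone, P. Moulin, Local and global convergence of a general inertial proximal splitting scheme, arXiv:1602.02726.

[4] Z. Wu, M. Li, General inertial proximal gradient method for a class of nonconvex nonsmooth optimization problems, *Comput. Optim. Appl.* 73 (2019).

[5] P. Ochs, Y. Chen, T. Brox, T. Pock, iPiano: inertial proximal algorithm for nonconvex optimization, *SIAM J. Imaging Sci.* 7 (2014).

[6] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

[7] B. Wen, X. Chen, T. K. Pong, Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems, *SIAM J. Optim.* 27 (2017).

[8] S. Ghadimi, G. Lan, Accelerated gradient methods for nonconvex nonlinear and stochastic programming, *Math. Program.* 156 (2016).

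[9] H. Li, Z. Lin, Accelerated proximal gradient methods for nonconvex programming, *NeurIPS* (2015).

[10] J. Liang, R. D. C. Monteiro, C.-K. Sim, A FISTA-type accelerated gradient algorithm for solving smooth nonconvex composite optimization problems, arXiv:1905.07010.

[11] D. Pasechnyuk-Vilensky, M. Takáč, Exact (non-)accelerations of heavy-ball discretizations, arXiv:2611.13584.

[12] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).

[13] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[14] E. Hairer, C. Lubich, G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[15] C. D. Alecsa, S. C. László, T. Pinţa, An extension of the second order dynamical system that models Nesterov's convex gradient method, *Appl. Math. Optim.* 84 (2021).

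[16] A. Haraux, M. A. Jendoubi, Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term, *Evol. Equ. Control Theory* 2 (2013).

[17] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[18] Z. Hu, S. M. Wise, C. Wang, J. S. Lowengrub, Stable and efficient finite-difference nonlinear-multigrid schemes for the phase field crystal equation, *J. Comput. Phys.* 228 (2009).

[19] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007).

[20] G. Li, T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.* 18 (2018).
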